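# Limits of penalty weighting in $r$-flip neighborhood local search for the set covering problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithm 3-FNLS of Yagiura, Kishida and Ibaraki for the set covering problem combines a 3-flip neighborhood, adaptive penalty weights and Lagrangian variable fixing. Its first incumbent is the greedy solution, which is within a factor $1+\ln m$ of the optimum for $m$ elements. We ask how much the rest of the algorithm can add to this guarantee. We allow any fixed neighborhood size $r\ge3$, and assume that the subgradient routine never returns a vector worse than its starting vector. (1) There are instances on which the incumbent stays a factor $\ln m-O(\log\log m)$ above the optimum forever, whatever rule controls the weights. (2) With the published rule and exact arithmetic, no algorithm can separate the instances that are eventually solved to optimality with probability at least $0.999$ from those on which the incumbent stays a factor $\Omega(\log m)$ above the optimum forever. In this setting, under every computable limit on the number of iterations, the worst-case ratio is $\Theta(\log m)$ even on instances of the first kind.

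*Keywords:* Set covering problem; Local search; Strategic oscillation; Approximation ratio; Undecidability

## 1. Introduction

### 1.1. Problem definition and historical background

An instance of the set covering problem (SCP) consists of a set $M$ of $m$ elements and $n$ columns $S_j\subseteq M$ with rational costs $c_j>0$. A solution $x$ is a set of columns, and $cost(x)$ is their total cost. The goal is a solution of minimum cost OPT that covers $M$. The greedy method has ratio at most $1+\ln m$ [2], and ratio $(1-\epsilon)\ln m$ is NP-hard to achieve [3].

Yagiura, Kishida and Ibaraki [12] designed the heuristic 3-FNLS. It charges a penalty weight for each uncovered element, descends in the 3-flip neighborhood, and adjusts the weights whenever a descent stops. In their experiments, larger neighborhoods and longer runs gave better solutions, including new records for railway instances. Similar weighting has since been used for other covering problems [10]. NP-hardness does not limit what such a method can find when it is given more than polynomial time.

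Without weight changes, local search for SCP has been studied for its complexity [4], and for its approximation ratio under a modified objective [6]. For weighting methods, the closest results known to us are that the breakout method is incomplete [9] and that its distributed version can run forever [13]. Noncomputability is known for learning in games. Andrade, Frongillo and Piliouras [1] proved that replicator dynamics is Turing complete, and Hirota [7] obtained noncomputable basin probabilities for multiplicative weights. These results give no bounds on the quality of the solutions found by a weighting heuristic.

### 1.2. General ideas for the constructions

The first construction uses a logarithmic integrality gap, a standard phenomenon (see [11]). If no single addition improves a solution, its uncovered weight is at most the cost of any fractional cover. Hence no weights can attract a column that costs somewhat more than a fractional cover.

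In the second construction, an expensive part of the incumbent is fixed to 1 again and again. The remaining budget admits only one large column at a time. The search then performs multiplicative weight updates against best responses, as in [5], and we make this process run a counter machine. If the machine halts, a hidden column becomes attractive and the fixed part is released.

### 1.3. Outline of the paper

Section 2 describes the algorithm, which we call $r$-FNLS when up to $r$ flips are allowed. Section 3 treats arbitrary weight control. Section 4 encodes a counter machine in the weights, Section 5 builds an SCP instance from it, and Section 6 follows the algorithm on this instance. The longer proofs of lemmas are in the appendices.

### 1.4. Main results

Throughout, $r\ge3$ is fixed, arithmetic is exact, and the subgradient routine satisfies assumption (S) of Section 2.1. An *iteration* is one descent followed by one weight update.

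**Theorem 1.** *There are instances with arbitrarily large $m$ on which, for every choice and control of the penalty weights, every incumbent of $r$-FNLS costs at least $(\ln m-O(\log\log m))\,\mathrm{OPT}$.*

Call an incumbent *poor* if it costs at least $\frac{\ln m}{200r}\,\mathrm{OPT}$.

**Theorem 2.** *Let $r$-FNLS use the weight control and parameter values of [12]. From a two-counter machine $\mathcal C$ one can compute an instance, with $m$ above any prescribed bound, that has the following properties.*

1. *If $\mathcal C$ executes at least $T$ instructions, then in every run the incumbent is poor throughout the first $T$ iterations.*
2. *If $\mathcal C$ halts, an optimal solution is eventually found with probability at least $0.999$.*

**Corollary 3.** *In the setting of Theorem 2, call an instance eventually solved if an optimal solution is found with probability at least $0.999$.*

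1. *No algorithm separates the eventually solved instances from those whose incumbent is always poor and nonoptimal.*
2. *For every computable function $f$ there are eventually solved instances $I$, with arbitrarily large $m$, on which every run still has a poor incumbent after $f(|I|)$ iterations. Here $|I|$ is the encoding length.*

By the greedy bound, the leading term in Theorem 1 is best possible, and the gap in Theorem 2 is best possible up to a constant factor.

## 2. The algorithm

We restate the rules of [12] that are needed. Our proofs hold however the choices left open below are made. For a vector $v$ on $M$, write $v(S)=\sum_{i\in S}v_i$.

### 2.1. Lagrangian relaxation and the subgradient method

For $u\ge0$, let
$$c_j(u)=c_j-u(S_j),\qquad L(u)=u(M)+\sum_j\min\{0,c_j(u)\}.$$
Then $L(u)\le\mathrm{OPT}$. The subgradient routine of [12] returns the best vector it has seen. We use only the following consequence.

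**(S)** Each call returns a nonnegative vector whose Lagrangian value, in the problem given to that call, is at least that of its starting vector.

The first call treats the whole instance and starts from $u_i=\min\{c_j/|S_j|:i\in S_j\}$, for which all reduced costs are nonnegative. Its output $u^+$ therefore satisfies $L(u^+)\ge0$. Later calls start from $u^+$. They treat the instance from which the columns fixed to 1, and the elements these cover, have been deleted.

### 2.2. Local search

GREEDY repeatedly chooses a column of least cost per newly covered element. Its output is the first incumbent $x^*$, and $\mathrm{UB}=cost(x^*)$. Costs include the columns fixed to 1.

Let $U(x)$ be the set of uncovered elements, and let $pcost(x)=cost(x)+p(U(x))$, where $p>0$ is the weight vector. A *move* flips at most $r$ free variables. It is *improving* if it lowers $pcost$, and *admissible* if its result costs less than UB [12, Section 3.3]. An *exchange* drops one or two columns and adds a column that contains, for each dropped column, an element covered only by that column. A descent obeys two rules.

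**(L1)** If an admissible improving 1-flip exists, one is made. A column added in this way has least reduced cost, under the latest multipliers, among the admissible improving additions.

**(L2)** Otherwise the descent makes some admissible improving move or stops. It does not stop while an admissible improving exchange exists, except that exchanges dropping two columns may be ignored when $cost(x)\le L(u^+)$.

The procedures of [12] obey these rules with $r=3$. The first descent starts at $\emptyset$, and each later one starts where the previous one stopped. After a descent, the cheapest cover it visited replaces the incumbent if it is better.

### 2.3. Adaptive control of penalty weights

Initially $p_i=\min\{c_j:i\in S_j\}$. Suppose that a descent has stopped at $x$ and the incumbent has been updated.

If $cost(x)<\mathrm{UB}$ and no inadmissible 1-flip is improving, an *increase* occurs. The weights on $U(x)$ are multiplied by
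$$1+\max\{1.1\,\delta,\ 0.05\},\qquad \delta=\min\frac{\Delta}{p(S_j\cap U(x))}.\tag{1}$$
The minimum is over the moves that add one column $j$ meeting $U(x)$, drop at most one column, and change $pcost$ by $\Delta\ge0$.

Otherwise a *decrease* occurs. All weights are multiplied by a common factor, of which we need only that it lies in $[0.01,0.99]$. It will not matter whether elements covered by fixed columns take part.

### 2.4. Fixing variables

At the start, the $\min\{n,\max\{3|x^*|,100\}\}$ columns of least $c_j(u^+)$ are made free. For each element they miss, a column of least reduced cost containing it is also made free. The other columns are fixed to 0. A column contained in another one of no greater cost may be discarded.

A *modification* follows a decrease whenever at least 100 iterations have passed since the last modification or improvement of the incumbent. It rebuilds the set $N_1$ of columns fixed to 1, as follows. Let $V=x^*\cap x$ and $c_{\max}=\max_{j\in V}c_j(u^+)$. Columns are drawn from $V$ without replacement, with probabilities proportional to $c_{\max}-c_j(u^+)$, or uniformly if all the remaining values vanish. Drawing ends when $V$ is exhausted or the drawn columns cover at least $m/2$ elements. The drawn columns form $N_1$. New multipliers are then computed, and columns fixed to 0 whose reduced cost is nonpositive are freed.

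## 3. A lower bound for arbitrary control of penalty weights

**Lemma 1.** *If the columns other than $O$ have a fractional cover of cost $\lambda<c_O$, then GREEDY never chooses $O$.*

**Proof.** Let $\rho$ be the best current ratio among the other columns. Column $j\ne O$ covers at most $c_j/\rho$ new elements, so at most $\lambda/\rho$ elements are uncovered. The ratio of $O$ is thus at least $c_O\rho/\lambda>\rho$. □

**Proof of Theorem 1.** Let $d\ge3$ and $m=\lceil d^4e^d\rceil$. Take $d^4$ columns of cost 1, and put each element independently into a uniformly random set of $d^3$ of them. An element is missed by $d(d-2)$ given columns with probability at least
$$\left(1-\frac1{d-1}\right)^{d(d-2)}\ge e^{-d}.$$
These columns therefore form a cover with probability at most $e^{-d^4}$. There are fewer than $2^{d^4}$ such sets of columns, so we can fix an outcome in which none is a cover. Add a column $O=M$ of cost $d+r+3$. Since
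$$\frac{d(d-2)}{d+r+3}\ge d-r-5=\ln m-O(\log\log m),$$
it suffices to show that $O$ is never selected. The unit columns have a fractional cover of cost $d$, so GREEDY does not choose $O$.

As long as $O\notin N_1$, every problem given to the subgradient routine satisfies $L(u)\le\mu+d^4-d^3\mu$, where $\mu$ is the sum of the multipliers. Thus $L(u)\ge-(d+1)$ implies $\mu\le d+1$. This applies to $u^+$. By (S) it also applies to all later outputs, because their starting value is at least
$$\sum_j\min\{0,c_j(u^+)\}=L(u^+)-u^+(M)\ge-(d+1).$$
Hence the reduced cost of $O$ always exceeds 1, and so exceeds that of every unit column.

If $O$ is fixed to 0 at the start, it is therefore never freed. Otherwise all unit columns are free at the start, apart from discarded ones, which can be replaced below by the columns containing them. By averaging, if $p(U(x))>d$, then the addition of some unit column is improving.

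Consider a first move that adds $O$. It raises the cost by more than $d$. Since it is improving, $p(U(x))>d$. Since it is admissible, so is the addition of any unit column. By (L1) the move must then be a 1-flip, and $O$ must have reduced cost no larger than that of some unit column. This is a contradiction. □

## 4. Counter machines in the penalty weights

### 4.1. Cells and actions

A two-counter machine starts with both counters zero. Each nonhalting state has one of three instructions:

- go to another state;
- increment a counter and go to another state;
- test a counter, decrementing it and taking the *positive branch* if it is positive, and taking the *zero branch* otherwise.

Halting is undecidable [8]. By inserting states, we may assume that no state is the target of both a positive branch and a zero branch.

Let $q=1.05$ and $P=10^8$. Let $H$ be the larger of $P$ and the number of states. Replace the halting state by a cycle $h_1\to\cdots\to h_H\to h_1$ of go-to states.

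We define a set $R$ of *cells*, divided into classes $R_0,\dots,R_{P-1}$ with indices modulo $P$. Each cell has a base weight. Class $R_a$ contains:

- one *bulk* cell of base weight $10^5H$;
- a *node* $(s,a)$ for each state $s$, of base weight $100.98$ if $s$ is the target of a zero branch and $100$ otherwise;
- a *key* cell $[e,a]$ of base weight 1 for each $e=1,\dots,H$;
- if $a=1$, one cell of base weight 1 for each counter.

Let $\Gamma$ be the set of all key cells.

For each state $s$ and each $a\le P-2$ there is an *action* of phase $a$, with tail $(s,a)$ and head $(s,a+1)$. For each successor $s'$ of $s$ there is an action of phase $P-1$, with tail $(s,P-1)$ and head $(s',0)$. As a set of cells, an action is
$$A=(R_a\setminus D)\cup E.$$
The set $D$ consists of the tail, together with the incremented counter if $a=1$ and $s$ is an increment state, and with $[e,a]$ if $s=h_e$. The set $E$ consists of the head, together with the tested counter if the action is the positive branch of a test.

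### 4.2. The weight process

For integers $t\ge0$ and $0\le a<P$, put $\psi_{tP+a}=q^t(1+a/(20P))$. The weight $w_0$ of a cell in $R_a$ is $\psi_a$ times its base weight, with an extra factor $q$ for the node $(s_0,0)$ of the initial state. To obtain $w_{\tau+1}$, choose an action $A$ minimizing $w_\tau(A)$ and multiply the weights on $A$ by $q$.

**Lemma 2.** *The lightest action is always unique. The chosen actions follow the computation of the machine, with $P$ actions per instruction.*

**Proof.** See Appendix A. □

Put $\tau_0=TP$ if $\mathcal C$ halts after $T$ instructions, and $\tau_0=\infty$ if it does not halt.

**Lemma 3.** *Let $w=w_\tau$ and $\sigma=w(R)$.*

1. *Actions of distinct even phases are disjoint. Any two actions of different phases share at most one cell, and no key cell. No action contains another.*
2. *Every action satisfies $0.9\,\sigma/P\le w(A)\le1.1\,\sigma/P$. The lightest action $A$ is disjoint from an action $A'$ with $w(A')\le1.02\,w(A)$.*
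3. *If $A$ is an action or $A=R$, then $w(A\cap\Gamma)\le10^{-5}w(A\setminus\Gamma)$.*
4. *The quantity $Pw(\Gamma)/\sigma$ is at least $940$ if $\tau\le\tau_0$, at least $0.6$ if $\tau<\tau_0+151HP$, and at most $0.67$ if $\tau\ge\tau_0+150HP$.*
5. *$w_{\tau+400P}(R)>2P\sigma$.*

**Proof.** See Appendix B. □

## 5. Construction of the instance

Let $n_0$ be the number of actions. For an integer $k\ge\max\{1000,r\}$, put
$$\ell=1000n_0,\qquad K=k^3,\qquad \beta=\frac1{100r},\qquad \gamma=\frac{10^{-4}}K.$$
Elements come in *blocks*, whose members lie in exactly the same columns. The blocks form three parts.

- The *main part* has one block for each non-key cell, and $K$ numbered blocks for each key cell.
- The *ballast* has one block for each $k$-subset of $\{1,\dots,2k\}$.
- The *chain part* has blocks $Q_1,\dots,Q_\ell$ and $W$.

Table 1 lists the columns. We call $X_A$, $Z$ and $O$ *large*, call the $G_\nu$ *pieces*, and write $Y=J_\ell$.

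**Table 1.** Columns of the instance

| Column | Elements | Cost |
|---|---|---|
| $X_A$, for each action $A$ | the main part, except the blocks of cells in $A$ | $1$ |
| $Z$ | the main part | $1.9$ |
| $O$ | all of $M$, except the blocks of key cells | $1.2$ |
| $G_\nu$, $1\le\nu\le K$ | $W$ and block $\nu$ of every key cell | $\gamma$ |
| $B_b$, $1\le b\le2k$ | the ballast blocks whose subset contains $b$ | $\beta$ |
| $J_e$, $1\le e<\ell$ | $Q_1\cup\dots\cup Q_e$ | $(\ell+e)/(100\ell)$ |
| $J_e$, $\ell\le e\le2\ell$ | the chain part | $(\ell+e)/(100\ell)$ |

It remains to choose the block sizes. Let $C$ be the total cost of all columns, and let $\Lambda_0$ be the least integer above $100^{101}C/\gamma$. Each ballast block has $\Lambda_0$ elements, and $|Q_e|=\Lambda_0(4\ell)^{\ell-e}$. Let $m_0$ be the total size of these blocks, and put $\Lambda=20000Pm_0$.

The block of a non-key cell $i$ has $\Lambda w_0(i)$ elements. Each block of a key cell $i$ has $10^4\Lambda w_0(i)$ elements. These numbers are integers and are at least $m_0$. Finally, $|W|$ is the size of the main part minus $m_0$.

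The following properties are immediate from these choices.

**(P1)** The initial penalty weights of the elements of cell $i$ sum to $\Lambda w_0(i)$. The $K$ blocks of a key cell have equal weights.

**(P2)** Every block has initial weight above $100^{101}C$.

**(P3)** The ballast and the chain part together have exactly $m/2$ elements. Every piece has at least $m/2$ elements.

**(P4)** Any $k+1$ of the columns $B_b$ cover the ballast, and no $k$ of them do.

The unique optimal solution is $\{O,G_1,\dots,G_K\}$, of cost $1.2001$, since every cover not containing it has $Z$ or two large columns.

For fixed $\mathcal C$ and $r$, the number $m$ is at most $4^k$ times a polynomial in $k$. Choose $k$ so large that $m\le5^k$ and $m$ exceeds the prescribed bound. Since $121\ln5<200$, every incumbent with $k+1$ ballast columns is poor.

## 6. Behavior of the entire algorithm

### 6.1. First stage

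**Lemma 4.** *We have $c_O(u^+)\ge0.15$ and $c_Z(u^+)\ge0.85$. No column is fixed to 0 or discarded, except possibly columns $J_e$ with $e>\ell$. The greedy solution is poor. The first descent ends at a new incumbent*
$$x^0=\{Z,Y\}\cup\mathcal B,$$
*where $\mathcal B$ consists of $k+1$ ballast columns. Up to the first modification, the solution remains $x^0$ and all updates are decreases.*

**Proof.** See Appendix C. □

Suppose that a modification has $V=\mathcal B\cup\{Y\}$ or $V=x^0$. The columns of $\mathcal B\cup\{Y\}$ have reduced cost at most $0.03$, so $Z$ cannot be drawn before them. By (P3) and (P4), drawing ends exactly when all of them have been drawn. Hence
$$N_1=\mathcal B\cup\{Y\}.\tag{2}$$

### 6.2. Simulation stage

This stage begins after the first modification. It ends at the first modification at which the current solution contains $O$, if there is one.

While (2) holds, only the main part remains to be covered. In this subsection and Appendix D we omit $N_1$ from solutions and subtract its cost from $cost$, $pcost$ and UB. For a set $A$ of cells, $p(A)$ denotes the weight of its blocks, and $\sigma=p(R)$. A *tick* is an increase at a solution $\{X_A\}$. Let $\tau$ be the number of ticks so far.

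**Lemma 5.** *Consider an iteration of the simulation stage that starts with $\tau<\tau_0+151HP$. At its start, (2) holds, the cell weights are proportional to $w_\tau$, the blocks of each key cell have equal weights, and $pcost\le2.05$. Column $O$ can be selected only if $\tau>\tau_0$. The descent stops at a solution of one of the following types.*

- *Type 1: $\emptyset$. An increase follows, after which $\sigma\le1.15$.*
- *Type 2: $\{X_A\}$, where $A$ is the lightest action. If $p(A)\le1$, a tick with factor exactly $q$ follows. Otherwise a decrease follows.*
- *Type 3: $\{Z\}$, with $\tau=0$. A decrease follows.*
- *Type 4: $O$ and at least $K-1$ pieces. The incumbent is then $O$ with all pieces. A decrease follows, after which $\sigma\ge0.0018P$ and $p(\Gamma)>10^{-4}$.*

*The only possible change of incumbent is from $\{Z\}$ to $O$ with all pieces.*

**Proof.** See Appendix D. □

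### 6.3. Proofs of Theorem 2 and Corollary 3

**Proof of Theorem 2.** By Lemmas 4 and 5, the incumbent is the greedy solution or $x^0$ until more than $\tau_0$ ticks have occurred. This proves statement 1. For statement 2, suppose that $\mathcal C$ halts.

*Ticks keep occurring while Lemma 5 applies.* After an increase at type 1 we have $\sigma\le1.15$. The next stop is then of type 1, or of type 2 with $p(A)\le1$. Each increase at type 1 multiplies $\sigma$ by at least $1.05$, so a tick eventually follows. An infinite sequence of decreases is also impossible. It would send $\sigma$ to zero, whereas $\sigma\ge1$ at every stop with a large column, because dropping that column is not improving.

*The simulation stage ends with $\tau<\tau_0+151HP$.* Suppose not, and consider the iterations with
$$\tau_0+150HP\le\tau<\tau_0+151HP.$$
Just before any tick, $1\le\sigma\le P/0.9$ by Lemma 3(2). By Lemma 3(5), any $400P+1$ consecutive ticks are therefore interrupted by a decrease. Our iterations contain $HP\ge10^8P$ ticks, and hence more than 201 decreases. The incumbent improves at most once, so one of these decreases is followed by a modification.

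That stop is not of type 3, since $\tau>0$. If it were of type 2, we would have $p(A)>1$, and $p(\Gamma)\le0.75\,p(A)$ by Lemma 3(2) and (4). Exchanging $X_A$ for $O$ would be admissible and would change $pcost$ by
$$0.2+p(\Gamma)-p(A)<0,$$
contrary to (L2). The stop is thus of type 4, and the stage ends, a contradiction.

*The ballast is released.* At the modification that ends the stage, $V$ consists of $O$, $Y$, $\mathcal B$ and at least $K-1$ pieces. By Lemma 4, $c_{\max}=c_O(u^+)$, and each piece has $c_{\max}-c_j(u^+)\ge0.1$. For the columns of $\mathcal B\cup\{Y\}$ this difference is at most $1.2$, because they are subsets of $O$. The first column drawn is therefore a piece, except with probability at most
$$\frac{12(k+2)}{K-1}<0.001.$$
By (P3), $N_1$ then consists of this piece alone.

Consider the next descent. The columns of $\mathcal B\cup\{Y\}$ are free and redundant, so dropping them is improving. Since $\sigma\ge0.0018P$ and $p(\Gamma)/K>\gamma$, dropping $O$ or a piece is not improving. If a piece is missing, its addition is improving, and becomes admissible once any column has been dropped. No other addition is improving, because the uncovered weight is at most $2.05-1.2<1$. By (L1), the descent reaches $\{O,G_1,\dots,G_K\}$ through 1-flips, and this solution becomes the incumbent. □

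**Proof of Corollary 3.** Prescribe $m$ so large that poor incumbents are nonoptimal. An algorithm as in statement 1 would decide halting. For statement 2, fix any lower bound on $m$, and let $I(\mathcal C)$ be the instance of Theorem 2. If every halting machine $\mathcal C$ halted within $f(|I(\mathcal C)|)$ instructions, halting would be decidable. Some halting machine thus runs longer, and its instance has the required properties. □

## 7. Conclusion

For fixed $r$ and under assumption (S), neither a different control of the weights nor unlimited time improves the leading term of the greedy guarantee of $r$-FNLS. With the published control, a logarithmic gap survives every computable time limit, even on eventually solved instances.

The second result depends on exact arithmetic, since the counters are stored in arbitrarily small weights. We have not determined its best constant. Its instances are also extremely large, so it does not conflict with the good benchmark performance reported in [12].

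## Appendix A. Proof of Lemma 2

The sequence $\psi$ satisfies
$$\psi_{\tau+P}=q\psi_\tau,\qquad 1+\frac1{21P}\le\frac{\psi_{\tau+1}}{\psi_\tau}\le1+\frac1{20P}.$$
For a cell $i\in R_{\tau+d}$ with $0\le d<P$, define its normalized weight by $\hat w(i)=w_\tau(i)/\psi_{\tau+d}$. Choosing an action of phase $\tau\bmod P$ divides $\hat w$ by $q$ on $D$, multiplies it by $q$ on $E$, and leaves it unchanged elsewhere.

We show by induction that $\hat w$ equals the base weight, with three exceptions:

- the *current node* $(s,\tau\bmod P)$, where $s$ is the current state, has an extra factor $q$;
- a counter of value $v$ has normalized weight $q^{-v}$;
- a key cell has one factor $q^{-1}$ for each chosen action whose set $D$ contained it.

This holds at $\tau=0$. It suffices to show that the lightest action is the one prescribed by the machine.

Between any two classes, the normalized key totals differ by at most 1, since only the key cells of the current state can differ. The counters contribute at most 2, and the extra factor of the current node less than 6. Also $\hat w(D)<108$ and $\hat w(E)\le101$. Put $\Theta=\hat w(R_0)\ge10^5P$. Every action of phase $\tau+d$ then satisfies
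$$\left|\,w_\tau(A)/\psi_{\tau+d}-\Theta\,\right|\le200.\tag{3}$$
Since $(\Theta-200)/(21P)>400$, every action of phase $a=\tau\bmod P$ is lighter than all actions of other phases.

Within phase $a$, an action whose tail is the current node has weight at most
$$w_\tau(R_a)-105\psi_\tau+101\psi_{\tau+2}<w_\tau(R_a)-3\psi_\tau.$$
Every other action of this phase has weight at least $w_\tau(R_a)-102\psi_\tau+100\psi_\tau$. The lightest action therefore leaves the current node.

Two such actions exist only at a test, and they have the same set $D$. The sets $E$ of the positive branch and the zero branch have weights
$$100\psi_{\tau+1}+q^{-v}\psi_{\tau+2}\qquad\text{and}\qquad100.98\,\psi_{\tau+1},$$
respectively. The first is strictly smaller if $v\ge1$ and strictly larger if $v=0$. □

## Appendix B. Proof of Lemma 3

(1) An action of even phase $a$ lies in $R_a\cup R_{a+1}$, which gives the first claim. In general, $E$ has one node in $R_{a+1}$ and, only if $a=P-1$, possibly one counter in $R_{a+2}$. For actions of phases $a\ne a'$, the sets $E$ and $E'$ are thus disjoint, and at most one of $E\cap R_{a'}$ and $E'\cap R_a$ is nonempty. This gives the second claim. If one action contains another, they have the same bulk cell, hence the same phase, and then the same tail and head. So they coincide.

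(2) There are at most $2H$ states. The normalized total of each class, and the quantity $w_\tau(A)/\psi_{\tau+d}$ in (3), therefore lie in
$$[\,10^5H,\ 1.01\cdot10^5H\,].\tag{4}$$
The factors $\psi_{\tau+d}$ differ by a factor less than $q$, which gives the bounds on $w(A)$. If the lightest action has phase $a$, any action of phase $a+3$ serves as $A'$.

(3) An action contains key cells only from its own class, and it contains the bulk cell of that class. In each class, the key cells have normalized total at most $H$.

(4) Let $t$ be the number of completed passes through the cycle $h_1,\dots,h_H$. Each pass takes $HP$ steps, and each key cell has normalized weight $q^{-t}$ or $q^{-t-1}$. By (4),
$$940\,q^{-t}\le Pw(\Gamma)/\sigma\le1000\,q^{-t}.$$
The claims follow from $1507<q^{150}<1509$.

(5) By (4), the total weight grows in $400P$ steps by a factor of at least $q^{400}/1.01>2P$. □

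## Appendix C. Proof of Lemma 4

*Multipliers.* Number the main part, the ballast and the chain part $t=1,2,3$. Associate with them three families of columns: one $X_A$ for each even phase, all the $B_b$, and $J_{\ell+1},\dots,J_{2\ell}$. Family $t$ lies in part $t$, covers each of its elements at least $f_t$ times, and costs at most $f_t\lambda_t$, where
$$(f_1,f_2,f_3)=(P/2-1,\ k,\ \ell),\qquad(\lambda_1,\lambda_2,\lambda_3)=(1.001,\ 0.01,\ 0.03).$$
Let $\mu_t$ be the sum of $u^+$ over part $t$, and let $\mu=\sum_t\mu_t$. Since every $f_t\ge1000$,
$$0\le L(u^+)\le\mu-1000\sum_t\max\{0,\mu_t-\lambda_t\}.$$
Hence $\mu<1.05$ and $\mu_2+\mu_3<0.05$. This gives the bounds on $c_O(u^+)$ and $c_Z(u^+)$.

The actions of the first family are disjoint, so two of them have $u^+$-weight below $0.01$. Their columns together cover the main part, and each has reduced cost below $1.01-\mu_1<c_O(u^+)$. The columns $Y$ and $B_b$ have reduced cost at most $0.03$. We obtain:

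**(∗)** Every element lies in a column $X_A$, $B_b$ or $Y$ whose cost and reduced cost are both smaller than those of $O$.

*The greedy solution.* The three families give a fractional cover of cost at most $1.041$, so GREEDY never chooses $O$ by Lemma 1. It therefore chooses $k+1$ ballast columns, and its output is poor. Its first choice is a piece, by (P3) and because every other column costs more than $2\gamma$. This covers $W$.

Let $m_\Gamma$ be the number of key elements. By Lemma 3(4), $m_\Gamma$ is at least $0.094K$ times the number of other main elements. Each $X_A$, and $Z$, thus has ratio at least $1/(2m_\Gamma)$. Until one of them is chosen, each unchosen piece has ratio at most $10^{-4}/m_\Gamma$. So all pieces are chosen.

For $e\le\ell$, the blocks $Q_{e'}$ with $e'>e$ have total size below $|Q_e|/(2\ell)$, whereas each later chain column costs at least $1+1/(2\ell)$ times as much as $J_e$. So $J_1,\dots,J_\ell$ are all chosen, in this order.

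The greedy solution thus has at least $K+k+1+\ell\ge n/3$ columns, and no column is fixed to 0. By Table 1 and Lemma 3(1), only the $J_e$ with $e>\ell$ can be discarded. Moreover,
$$\mathrm{UB}\ge10n_0+(k+1)\beta.\tag{5}$$

*The first descent.* By (P2), every addition that covers a new element is improving. By (∗) and (L1), the initial sequence of 1-flips never adds $O$.

When this sequence ends, no column is redundant. So at most one chain column and at most $k+1$ ballast columns are selected. The cost is below $n_0+2+(k+1)\beta$, and by (5) every addition is admissible. The solution is therefore a minimal cover. By (P2), all later solutions of the descent are covers.

Consider any minimal cover without $O$. It has $k+1$ ballast columns and one $J_e$ with $e\ge\ell$. If it lacks $Z$, the bulk cells force two action columns of different phases. By Lemma 3(1), these two and at most one more of its action columns cover the main part. Hence the cover has no piece, has either $Z$ or two or three action columns, and costs at most $3.03+(k+1)\beta$.

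A first cover containing $O$ would have to arise, by (L1), from such a minimal cover. It would have at most $r<K$ pieces, so it would need $Z$ or two action columns to cover the key cells. Its cost would be at least
$$1.2+1.9+(k+1-r)\beta=3.09+(k+1)\beta,$$
and the move would not be improving. So $O$ is never selected.

Exchanging two action columns for $Z$ is improving, and is not ignored because the cost exceeds OPT. Exchanging $J_e$ with $e>\ell$ for $Y$ is also improving. The descent therefore ends at a solution $x^0$ as stated, which is a cheapest cover without $O$. By (5) it becomes the incumbent.

Now $cost(x^0)=\mathrm{UB}$, so a decrease follows. By (P2), every block still weighs more than $C$ after 101 decreases. Until then, the argument above excludes any improving move from $x^0$. The first modification has occurred by that time. □

## Appendix D. Proof of Lemma 5

We use induction on the iterations. Besides the stated properties, we maintain that $\mathrm{UB}\in\{1.9,\,1.2001\}$, and that each descent starts either from a solution of type 4 as described in the lemma, with $\tau>\tau_0$, or from $\emptyset$, some $\{X_A\}$ or $\{Z\}$ with
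$$pcost\le1.15+110\,\sigma/P.\tag{6}$$
For the first iteration this follows from Lemma 4, (2), (P1) and (P2).

All solutions in the descent cost at most $\mathrm{UB}\le1.9$, so they have at most one large column. Any move that lowers the cost is admissible. Column $Z$ cannot return once it has been dropped. Free ballast and chain columns cover nothing that remains, so adding one is never improving and dropping one always is. Throughout the descent, $pcost\le2.05$.

*Solutions without $O$.* The uncovered non-key weight is at most $2.05$. By Lemma 3(3), the key weight not covered by a large column is below $10^{-4}=K\gamma$. Hence adding a piece is not improving, and dropping one is. By (L1), a larger move or a stop can occur only at $\emptyset$, $\{X_A\}$ or $\{Z\}$.

*Solutions with $O$.* Suppose that the descent starts without $O$ and later selects it. At that moment at most $r\le K/2$ pieces are selected, so (6) gives
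$$1.2+p(\Gamma)/2<1.15+110\,\sigma/P.$$
Thus $p(\Gamma)<220\,\sigma/P$, which forces $\tau>\tau_0$ by Lemma 3(4). It also follows that $\sigma>0.0004P$. Both conclusions hold by induction if the descent starts with $O$. In either case, Lemma 3(4) gives $p(\Gamma)>10^{-4}$.

While $O$ is selected, adding a piece is therefore improving, and dropping $O$ or a piece is not. Before any larger move or stop, the 1-flips lead to $O$ with all pieces if $\mathrm{UB}=1.9$, and to $O$ with at least $K-1$ pieces otherwise. This proves the list of possible stops and the claim about the incumbent.

It remains to examine the update at each type of stop.

*Type 1.* Fix an action $A$ and let $y=p(R\setminus A)$. Adding $X_A$ is admissible, so $y\le1$, and $\sigma<1.01$ by Lemma 3(2). No addition is improving, so an increase follows. It scales all main weights equally. In (1) we have $\delta\le(1-y)/y$, so the new value of $y$ is at most
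$$\max\{1.05y,\ y+1.1(1-y)\}\le1.1.$$
Afterwards $pcost=\sigma\le1.15$.

*Type 2.* Exchanges between action columns are admissible, so $A$ is the lightest action. Take $A'$ from Lemma 3(2). If $p(A)>1$, adding $X_{A'}$ is improving and inadmissible, and a decrease follows.

If $p(A)\le1$, no 1-flip is improving, and an increase follows. The exchange of $X_A$ for $X_{A'}$ shows that
$$\delta\le\frac{p(A')-p(A)}{p(A)}\le0.02.$$
The factor in (1) is thus exactly $q$, and the cell weights become proportional to $w_{\tau+1}$. After either update, $pcost=1+p(A)\le2.05$, and (6) holds by Lemma 3(2).

*Type 3.* Column $Z$ has never been dropped, so $\tau=0$. The cost equals UB, and a decrease follows. Exchanging $Z$ for $X_A$ is not improving, so $0.9\le p(A)\le1.1\,\sigma/P$. After the decrease $0.9\le110\,\sigma/P$, which gives (6).

*Type 4.* Here $\mathrm{UB}=1.2001$. Either the cost equals UB, or the addition of the missing piece is improving and inadmissible. So a decrease follows. Exchanging $O$ for $X_A$ is not improving, so $p(A)\ge0.2$ and $\sigma\ge0.18P$. After the decrease $\sigma\ge0.0018P$, and $p(\Gamma)>10^{-4}$ by Lemma 3(4).

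A decrease never raises $pcost$, and all these updates keep the blocks of each key cell equal. Finally, a modification at a stop of type 2 or 3 has $V=\mathcal B\cup\{Y\}$ or $V=x^0$, so it preserves (2). □
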